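# Bayes-Optimal Classification with the Approximate Vanishing Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generators of the approximate vanishing ideal are used as features on the premise that each class lies near an algebraic set. We ask what they capture when the classes have densities, overlap, and satisfy no polynomial equation. We prove that they capture the densities. For data in $[0,1]^n$ with $n\ge2$ and a vanishing parameter tuned by a simple rule, the *oracle approximate vanishing ideal algorithm* (OAVI) is forced to construct generators that are asymptotically waves whose amplitude is the inverse square root of the density. As a consequence, once every class is padded with background points, an explicit linear classifier on the absolute values of the generators attains the Bayes risk for every distribution with a density. For squared generators and Lipschitz densities, we obtain a polynomial rate. For product densities with integrable logarithm, neither tuning nor padding is needed. In dimension one, the approach fails.

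## 1 Introduction

Classifiers based on vanishing ideals work in two stages. First, for each class, an algorithm constructs polynomials, called *generators*, that almost vanish on the samples of that class. Then, a linear classifier is applied to the features

$$\mathbf x\mapsto\big(|g(\mathbf x)|\big)_{g\in\mathcal G},\tag{FT}$$

where $\mathcal G$ collects the generators of all classes. The justification is algebraic: if the classes lie on disjoint algebraic sets, the equations of these sets tell them apart (Livni et al., 2013).

Wirth and Pokutta (2022) introduced OAVI, which fixes the leading coefficient of each generator to $1$ and finds the other coefficients by least squares. Their learning guarantees compare out-sample with in-sample performance, but do not say whether (FT) admits a good linear classifier at all. Yet OAVI is competitive on their credit data set, where every tested method misclassifies about $18\%$ of the points or more. Disjoint algebraic sets are an unlikely explanation for this.

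We therefore consider classes that have densities. Then no nonzero polynomial vanishes on a class. OAVI still returns generators, because monic polynomials of high degree can be small on the whole cube $[0,1]^n$, and one might expect these generators to be uninformative. We show the opposite. A monic polynomial cannot be arbitrarily small everywhere. If its mean squared error is nearly minimal, it has to be smallest where the data is most frequent, and the exact form of this trade-off determines the density.

### 1.1 Contributions

1. **Density recovery:** For $n\ge2$, we tune the vanishing parameter to the first value at which OAVI returns many generators of a prescribed degree. The average of their normalized squares converges to the reciprocal of the density relative to the arcsine distribution. We only assume that the logarithm of the density is integrable (Theorem 4.3).
2. **Bayes risk:** For $n\ge2$ and arbitrary class densities, tuning and padding make an explicit linear classifier on the features (FT) strongly consistent (Theorem 6.1). With squared features and Lipschitz densities, the excess risk decays polynomially in the sample size (Theorem 6.2). These results allow inexact and $\ell_1$-constrained oracles, so they cover the conditional gradients variant PCGAVI.
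3. **Unmodified OAVI:** If the class densities are products with integrable logarithm, consistency holds without padding, for any common vanishing parameter that tends to zero slowly enough (Theorem 6.1).
4. **Dimension one:** For $n=1$, the features (FT) keep every linear classifier away from the Bayes risk as the vanishing parameters tend to zero (Theorem 7.1).

### 1.2 Related Works

Approximate generators were studied by Heldt et al. (2009), Limbeck (2013), and Livni et al. (2013). Wirth et al. (2023) bounded OAVI's output size independently of the sample size, and Pelleriti et al. (2025) applied OAVI to latent representations of neural networks. To our knowledge, no generator-constructing algorithm was known to approach the Bayes risk for overlapping classes.

The closest statistical method is the *Christoffel function*, which is built from a full orthonormal basis of the polynomials up to some degree. Its asymptotics involve the density under continuity and positivity assumptions (Kroó and Lubinsky, 2013; Lasserre and Pauwels, 2019), and Bentancur et al. (2026) derived rates for a mollified version. Lasserre (2022) proved that the associated classifier is asymptotically correct for disjoint supports and noted that the theorem has no analogue for overlapping ones. We use a small set of generators instead of a full basis, and they need not be orthogonal. Our padding is a sampled form of the regularization of Marx et al. (2021).

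For $n=1$, the waves below are the classical asymptotics of orthogonal polynomials (Szegő, 1939). Comparing multivariate orthogonal polynomials with symmetrized plane waves in $L^2$ is an idea of Ruijsenaars (2002) and van Diejen (2006), who treat factorized weights. Geronimo and Iliev (2022) study Bernstein–Szegő weights in the plane. Alpan et al. (2025) bound the norms of multivariate monic polynomials from below via Jensen's inequality. To handle general densities, we observe that OAVI's term ordering defines a half-space in the sense of Helson and Lowdenslager (1958). A separate argument is then needed because OAVI discards terms, so its generators are in general not the orthogonal polynomials of the data.

### 1.3 Outline

Section 2 fixes notation. Section 3 shows that nearly minimal monic polynomials are waves, and Section 4 shows that OAVI constructs such polynomials. Sections 5 and 6 present and analyze the classifier. Section 7 treats dimension one, and Section 8 discusses limitations.

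## 2 Preliminaries

Throughout, $n$ is fixed. Implied constants may depend on $n$ and on the distribution. Terms $\mathbf x^\alpha$ are ordered degree-lexicographically by $<_\sigma$. This ordering extends to a translation-invariant total order on $\mathbb Z^n$ that refines the coordinatewise order and first compares $|\alpha|:=\sum_j\alpha_j$.

A polynomial $g$ is *monic* if its leading term $\operatorname{lt}(g)$ has coefficient $1$. We write $\|g\|_1$ for the $\ell_1$-norm of its coefficients, $g(X)$ for its evaluation vector over a sample $X$, and $\operatorname{mse}(g,X):=\|g(X)\|_2^2/|X|$.

We recall $\mathrm{OAVI}(X,\psi,\epsilon)$ with radius $\tau\in[2,\infty]$. Starting from $\mathcal O=\{1\}$ and $\mathcal G=\emptyset$, it visits in increasing order the terms $u\neq1$ whose proper divisors all lie in $\mathcal O$. Call $p$ *feasible for $u$* if $p$ is monic, $\operatorname{lt}(p)=u$, its other terms lie in $\mathcal O$, and $\|p\|_1\le\tau$. An oracle returns a feasible $g$ whose mean squared error is within $\epsilon$ of the minimum. If $\operatorname{mse}(g,X)\le\psi$, then $g$ joins $\mathcal G$. Otherwise, $u$ joins $\mathcal O$. We write $\mathcal G_D$ for the generators of degree $D$.

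Up to the degree at which the algorithm is stopped, the following properties are immediate.

- **(O1)** The set $\mathcal O$ is closed under taking divisors, and every term outside $\mathcal O$ is divisible by the leading term of a generator.
- **(O2)** Let $p$ be feasible for $u\ne1$. If $u\in\mathcal O$, then $\operatorname{mse}(p,X)>\psi-\epsilon$. If $u=\operatorname{lt}(g)$ with $g\in\mathcal G$, then $\operatorname{mse}(g,X)\le\operatorname{mse}(p,X)+\epsilon$.

We parametrize $[0,1]^n$ by $x_j=(1+\cos\theta_j)/2$ with $\theta\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ and write $z^\beta:=e^{\mathrm i\langle\beta,\theta\rangle}$. Products of vectors are taken entrywise. Functions on the cube are identified with functions on $\mathbb T^n$ that are invariant under $\theta\mapsto s\theta$ for all $s\in\{\pm1\}^n$.

The uniform distribution $\nu$ on $\mathbb T^n$ corresponds to the product arcsine distribution on the cube. Densities are taken with respect to $\nu$. A Lebesgue density is converted by multiplying it by $\prod_j\frac\pi2|\sin\theta_j|$.

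**Definition 2.1 (Szegő density).** A probability density $w$ on the cube is a *Szegő density* if $\log w\in L^1(\nu)$. In this case, we define

$$\Gamma:=\exp\int\log w\,d\nu\qquad\text{and}\qquad\psi_d:=2^n\,\Gamma\,16^{-d}.$$

We set $\mu:=w\nu$ and denote the inner product and norm of $L^2(\mu)$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

**Problem 2.2 (Setting).** Let $(\mathbf x,y)\in[0,1]^n\times\{1,\dots,k\}$ be random with $\mathbb P[\mathbf x\in B,\,y=i]=\int_Bf_i\,d\nu$. From $m$ independent samples, use OAVI to construct a classifier $\hat y$ with scores linear in (FT) whose risk $\operatorname{err}(\hat y):=\mathbb P[\hat y(\mathbf x)\ne y]$ converges to the Bayes risk $\operatorname{err}^*:=1-\int\max_if_i\,d\nu$.

## 3 Nearly Minimal Monic Polynomials

In this section and the next, $w$ is a fixed Szegő density.

### 3.1 Waves

Let $\mathcal H$ be the set of trigonometric polynomials $1+\sum_{\beta<_\sigma0}c_\beta z^\beta$ with real coefficients.

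**Theorem 3.1 (Helson and Lowdenslager, 1958; see also Rudin, 1962, Chapter 8).** *It holds that $\inf_{h'\in\mathcal H}\|h'\|^2=\Gamma$.*

The theorem is usually stated with complex coefficients. Since $w$ is even, all inner products $\langle z^\beta,z^{\beta'}\rangle$ are real, and the two infima agree.

Let $h$ be the unique element of least norm in the closure of $\mathcal H$. Then $h(-\theta)=\overline{h(\theta)}$ and

$$\langle z^\beta,h\rangle=0\ \text{ for }\beta<_\sigma0,\qquad\langle1,h\rangle=\|h\|^2=\Gamma.\tag{3.1}$$

For $\beta<_\sigma0$, the function $z^\beta h$ lies in the closed span of $\{z^{\beta'}:\beta'<_\sigma0\}$, so $\int z^\beta|h|^2w\,d\nu=0$. By conjugation, this holds for all $\beta\ne0$. Hence, as Helson and Lowdenslager observed, $|h|^2w=\Gamma$. The *phase* $\chi:=h\sqrt{w/\Gamma}$ thus has modulus one.

**Definition 3.2 (Wave).** For $\theta,\varphi\in\mathbb T^n$ and an exponent $\alpha$, let

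$$P(\theta,\varphi):=2^{-n/2}\sum_{s\in\{\pm1\}^n}\chi(s\theta)e^{\mathrm i\langle s,\varphi\rangle},\qquad W_\alpha(\theta):=\frac{P(\theta,\alpha\theta)}{\sqrt{w(\theta)}}=\frac{1}{\sqrt{2^n\Gamma}}\sum_s(z^\alpha h)(s\theta).$$

For $q\in\{1,2\}$, let $\kappa_q(\theta):=\int|P(\theta,\varphi)|^q\,d\nu(\varphi)$.

The summands for $s$ and $-s$ are conjugate, so $P$ is real. Moreover, $|P|\le2^{n/2}$, $\|W_\alpha\|^2\le2^n$, and $\kappa_2=1$. Expanding the square gives

$$\|W_\alpha\|^2-1=2^{-n}\sum_{s\ne s'}\int\chi(s\theta)\overline{\chi(s'\theta)}\,z^{(s-s')\alpha}\,d\nu.\tag{3.2}$$

By the Riemann–Lebesgue lemma,

$$\omega(L):=\sup\big\{\big|\|W_\alpha\|^2-1\big|:\min\nolimits_j\alpha_j\ge L\big\}\to0\qquad(L\to\infty).$$

The key property of $W_\alpha$ is that it extracts the leading coefficient.

**Lemma 3.3 (Pairing).** *If $g$ is monic with $\operatorname{lt}(g)=\mathbf x^\alpha$, then $\langle g,W_\alpha\rangle=\sqrt{\psi_{|\alpha|}}$. In particular, $\psi_{|\alpha|}\le\|g\|^2\|W_\alpha\|^2$.*

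*Proof.* Since $x_j=(z_j+2+z_j^{-1})/4$, a term $\mathbf x^{\alpha'}$ equals $4^{-|\alpha'|}z^{\alpha'}$ plus a combination of coordinatewise smaller frequencies. Thus, $4^{|\alpha|}z^{-\alpha}g\in\mathcal H$. By the sign invariance of $g$ and $\mu$ and by (3.1),

$$\langle g,W_\alpha\rangle=\sqrt{2^n/\Gamma}\,\langle z^{-\alpha}g,h\rangle=\sqrt{2^n\Gamma}\,4^{-|\alpha|}.$$

The second claim is the Cauchy–Schwarz inequality. ∎

This lower bound is nearly attained using only divisors of terms close to $\mathbf x^\alpha$. We say that $h'=\sum_\beta c_\beta z^\beta\in\mathcal H$ has *range* $R$ if its frequencies lie in $[-R,R]^n$, and we set

$$\xi(h'):=2^n\Gamma^{-1}\|h'-h\|^2,\qquad C(h'):=2^n\sum\nolimits_\beta|c_\beta|.$$

By the definition of $h$, the quantity $\xi(h')$ can be made arbitrarily small.

**Lemma 3.4 (Test polynomial).** *Let $h'\in\mathcal H$ have range $R$, and let $\min_j\alpha_j\ge L>R$. There is a monic $p$ with $\operatorname{lt}(p)=\mathbf x^\alpha$, each of whose terms divides some $\mathbf x^{\alpha+\beta}$ with $c_\beta\ne0$, such that*

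$$\|p\|^2\le\big(1+\omega(L)+\xi(h')\big)\psi_{|\alpha|}\qquad\text{and}\qquad\|p\|_1\le C(h')\,1.46^{|\alpha|}.$$

*Proof.* With $T_a$ denoting the Chebyshev polynomials, let

$$p:=4^{-|\alpha|}\sum_s(z^\alpha h')(s\theta)=4^{-|\alpha|}\sum_\beta c_\beta\prod_{j=1}^n2T_{\alpha_j+\beta_j}(2x_j-1).$$

For $a\ge1$, the polynomial $2T_a(2x-1)$ has leading coefficient $4^a$. Its coefficients alternate in sign, so their $\ell_1$-norm is $2T_a(3)\le2(3+2\sqrt2)^a$. Since $|\beta|\le0$ and $(3+2\sqrt2)/4<1.46$, this proves everything except the bound on $\|p\|$.

Let $\tilde p:=p/\sqrt{\psi_{|\alpha|}}$. The triangle inequality gives $\|\tilde p-W_\alpha\|^2\le\xi(h')$, and Lemma 3.3 gives $\|\tilde p\|^2=\|\tilde p-W_\alpha\|^2+2-\|W_\alpha\|^2$. ∎

### 3.2 Averaging

A single wave oscillates. To isolate its amplitude, we average waves of different frequencies.

**Definition 3.5 (Spread set and slack).** A finite set $\mathcal A$ of monic polynomials is *spread* if the leading exponents of any two members differ in every coordinate. Writing $\operatorname{avg}$ for the average over $g\in\mathcal A$, its *slack* is

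$$\eta(\mathcal A):=1-\operatorname{avg}\frac{\sqrt{\psi_{\deg g}}}{\|g\|}.$$

Inside such averages, $\alpha$ denotes the leading exponent of $g$.

**Theorem 3.6 (Amplitude).** *Let $\mathcal A$ be spread with $|\mathcal A|=N$, let $q\in\{1,2\}$, and let $\Delta:=2\eta(\mathcal A)+\operatorname{avg}(\|W_\alpha\|^2-1)$. Then $0\le\Delta\le2\eta(\mathcal A)+2^n/\sqrt N$ and*

$$\Big\|\operatorname{avg}\frac{|g|^q}{\|g\|^q}-\frac{\kappa_q}{w^{q/2}}\Big\|_{L^1(\mu)}\le(1+2^{n/2})\sqrt\Delta+e_q(N).$$

*Here, $e_2(N)=2^n/\sqrt N$, and $e_1(N)$ depends only on $n$ and $N$ and tends to zero as $N\to\infty$.*

*Proof.* For $v\in\mathbb Z^n\setminus\{0\}$, the $N$ vectors $v\alpha$ are distinct because $\mathcal A$ is spread. Hence, $\|\operatorname{avg}z^{v\alpha}\|_{L^2(\nu)}=N^{-1/2}$. For a positive integer $l$, the power $P^l$ is a sum of $2^{nl}$ functions $c(\theta)e^{\mathrm i\langle v,\varphi\rangle}$ with $|c|=2^{-nl/2}$. Those with $v=0$ add up to its mean over $\varphi$. Therefore,

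$$\Big\|\operatorname{avg}P(\theta,\alpha\theta)^l-\int P(\theta,\varphi)^l\,d\nu(\varphi)\Big\|_{L^2(\nu)}\le\frac{2^{nl/2}}{\sqrt N}.$$

For $q=2$, take $l=2$. For $q=1$, approximate the absolute value uniformly by polynomials on $[-2^{n/2},2^{n/2}]$. In both cases,

$$\big\|\operatorname{avg}|P(\theta,\alpha\theta)|^q-\kappa_q\big\|_{L^2(\nu)}\le e_q(N).$$

Since $\|w^{1-q/2}\|_{L^2(\nu)}=1$, the Cauchy–Schwarz inequality yields

$$\big\|\operatorname{avg}|W_\alpha|^q-\kappa_qw^{-q/2}\big\|_{L^1(\mu)}\le e_q(N).\tag{3.3}$$

For $q=2$, this implies $\operatorname{avg}\|W_\alpha\|^2-1\le2^n/\sqrt N$, which is the upper bound on $\Delta$.

Let $\hat g:=g/\|g\|$. By Lemma 3.3, $\operatorname{avg}\|\hat g-W_\alpha\|^2=\Delta$. Finally,

$$\big\||\hat g|^q-|W_\alpha|^q\big\|_{L^1(\mu)}\le(1+2^{n/2})\|\hat g-W_\alpha\|.$$

Averaging this inequality and adding (3.3) completes the proof. ∎

### 3.3 The Phase

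The features (FT) correspond to $q=1$, where the factor $\kappa_1$ depends on the phase. The next two lemmas control this dependence. The inequality in the first is Kolmogorov's bound for conjugate functions, with its usual proof.

**Lemma 3.7 (Phase).** *Suppose that $w\ge c>0$. Let $\ell:=\log(w/c)\in L^2(\nu)$, let $\ell_-:=\sum_{\beta<_\sigma0}\hat\ell(\beta)z^\beta$, and let $\gamma:=-\operatorname{Im}\ell_-$. Then $\gamma$ is odd, $\chi=e^{\mathrm i\gamma}$, and*

$$\int|\gamma|^{1/2}\,d\nu\le\Big(\int\ell\,d\nu\Big)^{1/2}.$$

*Proof.* The Fourier coefficients $\hat\ell(\beta)$ are real, so $\gamma$ is odd. The Fejér means $\ell^{(r)}$ of $\ell$ are nonnegative, have mean $\hat\ell(0)$, and converge to $\ell$ in $L^2(\nu)$. Along a subsequence, $\ell^{(r)}_-\to\ell_-$ almost everywhere.

By its power series, $\exp(-\ell_-^{(r)})$ lies in the closure of $\mathcal H$. Its squared modulus $\exp(\hat\ell(0)-\ell^{(r)})$ is bounded uniformly in $r$. By dominated convergence, $\exp(-\ell_-)$ lies in that closure as well. Its squared modulus is $\Gamma/w$, so it has minimal norm and equals $h$. Thus, $\chi=e^{\mathrm i\gamma}$.

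For $a>0$, the function $F:=a+\hat\ell(0)+2\ell^{(r)}_-$ has real part $a+\ell^{(r)}\ge a$. Its values lie in a closed disc in the open right half-plane, on which the square root is a uniform limit of polynomials. Integration is multiplicative on trigonometric polynomials with frequencies $\le_\sigma0$, so $\int\sqrt F\,d\nu=(a+\hat\ell(0))^{1/2}$. Moreover,

$$|\operatorname{Im}\ell_-^{(r)}|^{1/2}\le|F/2|^{1/2}\le\operatorname{Re}\sqrt F.$$

Integrate, let $a\to0$, and apply Fatou's lemma. ∎

**Lemma 3.8 (Amplitude factor).** *Let $\kappa_*:=(2\sqrt2/\pi)^n$.*

1. *If $n=2$, then $\kappa_1=\kappa_*$.*
2. *If $w$ is a product of univariate densities, then $\kappa_1=\kappa_*$. Moreover, $h$ is a limit of elements of $\mathcal H$ whose frequencies are coordinatewise nonpositive.*
3. *Let $f\ge0$ with $\int f\,d\nu\le1$, and let $\kappa_1^\lambda$ be the factor of the density proportional to $f+\lambda$. Then $\lambda(\kappa_1^\lambda-\kappa_*)\to0$ in $\nu$-measure as $\lambda\to\infty$.*

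*Proof.* 1. For some $a$ and $b$ depending on $\theta$,

$$P=\cos(\varphi_1+\varphi_2+a)+\cos(\varphi_1-\varphi_2+b)=2\cos\big(\varphi_1+\tfrac{a+b}2\big)\cos\big(\varphi_2+\tfrac{a-b}2\big).$$

Its mean absolute value is $8/\pi^2=\kappa_*$.

2. The factors of $w$ are univariate Szegő densities. The product of their minimizers is a limit of elements of $\mathcal H$ of the stated form and has squared norm $\Gamma$, so it equals $h$. Then $P=\prod_j\sqrt2\cos(\varphi_j+a_j)$ for some $a_j$ depending on $\theta_j$, and $\kappa_1=\kappa_*$.

3. For real vectors $t=(t_s)$ with $t_{-s}=-t_s$, let

$$P_t(\varphi):=2^{-n/2}\sum_se^{\mathrm i(t_s+\langle s,\varphi\rangle)},\qquad K(t):=\int|P_t|\,d\nu.$$

Then $P_0=\prod_j\sqrt2\cos\varphi_j$ is nonzero almost everywhere, and $K(0)=\kappa_*$. Pointwise,

$$\big||P_t|-|P_0|-\operatorname{sign}(P_0)(P_t-P_0)\big|\le2|P_t-P_0|\,\mathbf 1\{|P_0|\le|P_t-P_0|\}.$$

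The integral of the right-hand side is $o(\|t\|_\infty)$, so $K$ is differentiable at $0$. Since $P_{-t}(\varphi)=P_t(-\varphi)$, the function $K$ is even. Hence, $K(t)=\kappa_*+o(\|t\|_\infty)$.

Apply Lemma 3.7 with $\ell=\log(1+f/\lambda)$, for which $\int\ell\,d\nu\le1/\lambda$. It gives $\kappa_1^\lambda(\theta)=K\big((\gamma(s\theta))_s\big)$ and, by Markov's inequality, $\nu(|\gamma|>M/\lambda)\le M^{-1/2}$ for every $M>0$. For fixed $M$, therefore, $\kappa_1^\lambda-\kappa_*=o(1/\lambda)$ uniformly outside a set of measure at most $2^nM^{-1/2}$. ∎

## 4 Tuning OAVI

By Theorem 3.6, it suffices to make OAVI return a large spread set with small slack. Throughout this section, $n\ge2$.

### 4.1 Algorithm Overview

The appropriate vanishing parameter lies just above the unknown value $\psi_D$. Algorithm 1 finds it by scanning $O(D^2)$ candidates from below.

> **Algorithm 1: Tuned OAVI**
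>
> **Input:** A sample $X$ in $[0,1]^n$, a degree $D\ge2$, and a radius $\tau\in[(3/2)^D,\infty]$.
>
> **Output:** A spread set of $N:=\lceil D^{2/3}\rceil$ generators.
>
> For $\psi=17^{-D}e^{j/D}$ with $j=0,1,2,\dots$, as long as $\psi<1$:
> 1. Run $\mathrm{OAVI}(X,\psi,\psi/D)$ up to degree $D$.
> 2. Greedily select an inclusion-maximal spread subset of $\mathcal G_D$.
> 3. If it has at least $N$ elements, return $N$ of them.

To a set $\mathcal A$ of generators, we associate the *score*

$$S_q(\mathbf x):=\frac1{|\mathcal A|}\sum_{g\in\mathcal A}\frac{|g(\mathbf x)|^q}{\operatorname{mse}(g,X)^{q/2}}.$$

If nothing is returned or a denominator vanishes, we set $S_q:=0$.

### 4.2 Analysis

The analysis is deterministic and uses only one property of the sample.

**Definition 4.1 (Faithful sample).** Let $\delta:=D^{-2/3}$. A sample $X$ is *$D$-faithful* for $w$ if $|\operatorname{mse}(p,X)-\|p\|^2|\le\delta\|p\|^2$ for all polynomials $p$ of degree at most $D$.

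Which terms OAVI keeps depends on all of its earlier decisions. We avoid tracking these decisions: if OAVI kept every term in a small window, then a test polynomial would be feasible and contradict (O2).

**Proposition 4.2 (Abundance).** *Let $X$ be $D$-faithful, let $b:=\lfloor D/(2n)\rfloor$, and let $h'\in\mathcal H$ have integer range $R\ge1$ with $R+n\le b/2$. Set $\eta_0:=\omega(b/2)+\xi(h')$. Suppose that $\tau\ge C(h')1.46^D$ and*

$$(1+\delta)(1+\eta_0)\psi_D+\epsilon\le\psi\le2\psi_D.$$

*Then every maximal spread subset of the set $\mathcal G_D$ constructed by $\mathrm{OAVI}(X,\psi,\epsilon)$ has at least $b/(n(2R+1))$ elements.*

*Proof.* The assumptions imply $\delta\le1/2$ and $\omega(b/2)\le1$. A generator $g$ of degree at most $D$ thus satisfies $\|g\|^2\le4\psi_D$. If $\alpha$ is its leading exponent, Lemma 3.3 gives

$$16^{D-|\alpha|}\le4\|W_\alpha\|^2.\tag{4.1}$$

Since $\|W_\alpha\|^2\le2^n$, it follows that $|\alpha|\ge D-n$.

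Consider the *centers*

$$\alpha^{(a)}:=(a,\dots,a,\,D-(n-1)a),\qquad a\in\big(b+(2R+1)\mathbb Z\big)\cap[b,2b].\tag{4.2}$$

There are at least $b/(2R+1)$ of them. They have degree $D$, their coordinates are at least $b$, and any two differ by at least $2R+1$ in every coordinate.

Fix a center, and let $p$ be its test polynomial from Lemma 3.4. Then $\|p\|_1\le\tau$ and $\operatorname{mse}(p,X)\le\psi-\epsilon$. By (O2), some term of $p$ lies outside $\mathcal O$. By (O1), there is a generator whose leading term $\mathbf x^\alpha$ divides $\mathbf x^{\alpha^{(a)}+\beta}$ for some $\beta\in[-R,R]^n$ with $|\beta|\le0$.

As $|\alpha|\ge D-n$, all coordinates of $\alpha$ are at least $b-R-n\ge b/2$. Hence, $\|W_\alpha\|^2\le2$, and (4.1) forces $|\alpha|=D$. Thus, $\alpha=\alpha^{(a)}+\beta$.

Choosing one such generator per center gives a spread set $\mathcal B\subseteq\mathcal G_D$. Let $\mathcal A\subseteq\mathcal G_D$ be a maximal spread set. By maximality, each member of $\mathcal B$ agrees with some member of $\mathcal A$ in a coordinate of the leading exponent. Each member of $\mathcal A$ accounts for at most $n$ members of $\mathcal B$ in this way. Hence, $|\mathcal A|\ge|\mathcal B|/n$. ∎

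**Theorem 4.3 (Density recovery).** *Let $w$ be a Szegő density, and run Algorithm 1 on $D$-faithful samples with $D\to\infty$.*

1. *For $q\in\{1,2\}$, it holds that $S_q\to\kappa_qw^{-q/2}$ in $L^1(\mu)$. In particular, $\int|wS_2-1|\,d\nu\to0$.*
2. *If $w$ is positive and Lipschitz on $\mathbb T^n$, then $\int|wS_2-1|\,d\nu=O(D^{-1/3})$.*

*Proof.* 1. Fix $h'\in\mathcal H$ with $\xi(h')<1/2$, and let $D$ be large. Then $\tau\ge C(h')1.46^D$ and $17^{-D}<\psi_D<1/2$. The first candidate $\psi$ with $\psi(1-1/D)\ge(1+\delta)(1+\eta_0)\psi_D$ satisfies

$$\psi\le(1+\eta_0+O(\delta))\psi_D\le2\psi_D.$$

For this candidate, Proposition 4.2 provides a spread set of size $\Omega(D)$, which exceeds $N$. The algorithm therefore stops at this candidate or earlier. Every member of its output $\mathcal A$ satisfies $\|g\|^2\le(1+\eta_0+O(\delta))\psi_D$, so

$$\eta(\mathcal A)\le\omega(b/2)+\xi(h')+O(\delta).\tag{4.3}$$

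Since $\xi(h')$ can be arbitrarily small, $\limsup\eta(\mathcal A)\le0$. The claim now follows from Theorem 3.6, because replacing $\|g\|^2$ by $\operatorname{mse}(g,X)$ changes the average by $O(\delta)$ in $L^1(\mu)$.

2. Let $H^1$ be the Sobolev space of functions $F$ on $\mathbb T^n$ with $\sum_\beta(1+\|\beta\|_2^2)|\hat F(\beta)|^2<\infty$. In Lemma 3.7, we have $\ell\in H^1$ and hence $\gamma\in H^1$. Therefore, $\chi=e^{\mathrm i\gamma}$, $h=\chi\sqrt{\Gamma/w}$, and the products $\chi(s\theta)\overline{\chi(s'\theta)}$ are bounded elements of $H^1$. By (3.2), $\omega(L)=O(1/L)$.

For $s\neq s'$, choose $j$ with $s_j\ne s'_j$. The $j$-th entry of $(s-s')\alpha$ has modulus $2\alpha_j$, and the $\alpha_j$ are distinct over a spread set. Since $\sum_{a\ge0}(1+4a^2)^{-1}<\infty$, the Cauchy–Schwarz inequality and (3.2) give

$$\operatorname{avg}(\|W_\alpha\|^2-1)=O(1/N).$$

The norms of $L^2(\mu)$ and $L^2(\nu)$ are equivalent, so the Fourier truncation $h'$ of $h$ to $[-R,R]^n$ lies in $\mathcal H$. It satisfies $\xi(h')=O(R^{-2})$ and $C(h')=O(R^{n/2})$. Take $R:=\lfloor D^{1/3}/(20n^2)\rfloor$. For large $D$, Proposition 4.2 still applies and provides at least $N$ generators, so (4.3) gives $\eta(\mathcal A)\le O(D^{-2/3})$. Thus, $\Delta=O(D^{-2/3})$ and $e_2(N)=O(D^{-1/3})$ in Theorem 3.6. ∎

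For product densities, every small vanishing parameter works.

**Theorem 4.4 (No tuning).** *Let $w$ be a product of univariate Szegő densities. Let $\psi\to0$, $\epsilon=o(\psi)$, $D:=\lceil\log_{16}(1/\psi)\rceil+n$, and $\tau\ge(3/2)^D$. Let $X$ be $D$-faithful, and let $\mathcal A$ be a maximal spread subset of the generators of $\mathrm{OAVI}(X,\psi,\epsilon)$. Then $S_q\to\kappa_qw^{-q/2}$ in $L^1(\mu)$ for $q\in\{1,2\}$.*

*Proof.* Let $\psi$ be small and $|\alpha|=D$. The monic polynomial $4^{-D}\prod_{j:\alpha_j>0}2T_{\alpha_j}(2x_j-1)$ involves only divisors of $\mathbf x^\alpha$. Its $\ell_1$-norm is at most $2^n1.46^D\le\tau$, and its square is at most $4^n16^{-D}\le\psi-\epsilon$ on the cube. By (O1) and (O2), $\mathcal O$ contains no term of degree $D$. All generators thus have degree at most $D$.

By Lemma 3.3, each generator satisfies $\Gamma16^{-\deg g}\le\|g\|^2\le2\psi$. Hence, $\deg g\ge D-R$ for an integer $R$ independent of $\psi$. By (O1), each center in (4.2) lies within $\ell_\infty$-distance $R$ of a leading exponent. The counting argument of Proposition 4.2 gives $|\mathcal A|\to\infty$.

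By Lemma 3.8, we can choose $h'\in\mathcal H$ with coordinatewise nonpositive frequencies and arbitrarily small $\xi(h')$. Let $L$ be an integer exceeding its range. All but at most $nL$ members $g$ of $\mathcal A$ satisfy $\min_j\alpha_j\ge L$. For these, the test polynomial involves only divisors of $\operatorname{lt}(g)$ and is feasible once $\psi$ is small. Since $\epsilon=o(\psi_D)$, property (O2) gives

$$\|g\|^2\le\big(1+\omega(L)+\xi(h')+o(1)\big)\psi_{\deg g}.$$

The remaining members contribute at most $nL/|\mathcal A|$ to the slack. Hence, $\limsup\eta(\mathcal A)\le\omega(L)+\xi(h')$, which is arbitrarily small. We conclude with Theorem 3.6 as before. ∎

## 5 Pipeline

We return to Problem 2.2. A class density $f_i$ may vanish on part of the cube, in which case its logarithm is not integrable. We therefore fix an integer $\lambda\ge0$, draw $\lambda m$ independent *background points* from $\nu$, and let $X^i$ consist of these points and the samples of class $i$. The corresponding density is

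$$w_i:=\frac{f_i+\lambda}{Z_i},\qquad Z_i:=\lambda+\int f_i\,d\nu.$$

For $\lambda\ge1$, this is always a Szegő density. All classes receive the same background, so the maximizers of $i\mapsto f_i+\lambda$ are still the Bayes decisions.

Let $\mathcal A^i$ be the output of Algorithm 1 on $X^i$. Our classifier is

$$\hat y(\mathbf x)\in\operatorname*{argmin}_{i\in\{1,\dots,k\}}\ \frac1{|\mathcal A^i|}\sum_{g\in\mathcal A^i}\Big(\frac{|g(\mathbf x)|}{\|g(X^i)\|_2}\Big)^q.\tag{CL}$$

For $q=1$, its scores are linear in the features (FT). It remains to verify that the samples are faithful, for which we follow Cohen et al. (2013).

**Lemma 5.1 (Sampling).** *Let $w_i$ be a Szegő density and let $D=D(m)\to\infty$. Suppose that either $D=o(\log m)$, or $\lambda\ge1$ and $D\le(m/\log^2m)^{3/(3n+4)}$. Then, almost surely for all large $m$, the sample $X^i$ is $D$-faithful for $w_i$ and $\big||X^i|/(mZ_i)-1\big|\le\delta$.*

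*Proof.* Let $\mathbf b(\mathbf x)$ list an $L^2(w_i\nu)$-orthonormal basis of the polynomials of degree at most $D$. Let

$$M:=\sup_{\mathbf x}\|\mathbf b(\mathbf x)\|_2^2=\sup_{\mathbf x,\,p}\frac{p(\mathbf x)^2}{\|p\|^2},$$

where $p$ ranges over the nonzero polynomials of degree at most $D$.

The matrix $\sum_{\mathbf x\in X^i}\mathbf b(\mathbf x)\mathbf b(\mathbf x)^\intercal$ has expectation $mZ_iI$. It is a sum of $(1+\lambda)m$ independent positive semidefinite matrices of norm at most $M$, where samples of other classes contribute zero. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its eigenvalues lie in $(1\pm\delta/3)mZ_i$, except with probability at most

$$2(D+1)^n\exp\big(-\delta^2mZ_i/(27M)\big).\tag{5.1}$$

Testing the eigenvalue bound with $p=1$ gives the bound on $|X^i|$. Dividing by $|X^i|$ then gives faithfulness.

Up to a factor of modulus one, $p$ is a polynomial of degree at most $2D$ in each $z_j$. Mahler's (1962) inequality bounds the sum of the moduli of its coefficients, and hence $\sup|p|$, by $4^{nD}\exp\int\log|p|\,d\nu$. Jensen's inequality gives $\|p\|^2\ge\Gamma\exp\int\log p^2\,d\nu$. Thus, $M\le16^{nD}/\Gamma$, which is $m^{o(1)}$ in the first case.

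In the second case, $w_i$ is bounded below, and expansion in the Chebyshev basis gives $M=O(D^n)$. Then $\delta^2m/M=\Omega(\log^2m)$.

In both cases, (5.1) is summable over $m$, and the Borel–Cantelli lemma applies. ∎

## 6 Consistency

**Theorem 6.1 (Bayes risk).** *Consider Problem 2.2 with $n\ge2$. Let $D\to\infty$ with $D=o(\log m)$, and let $\tau\ge(3/2)^D$. In each of the following cases, the classifier (CL) satisfies $\operatorname{err}(\hat y)\to\operatorname{err}^*$ almost surely.*

1. *The densities $f_i$ are arbitrary, $\lambda\ge1$ is fixed, and $n=2$ or $q=2$. If all $\log f_i$ are $\nu$-integrable, then $\lambda=0$ is also allowed.*
2. *The densities $f_i$ are arbitrary, $q=1$, and $\lambda\in\{1,\dots,m\}$ minimizes the error on an independent validation sample of size $m$.*
3. *Each $f_i$ is a positive multiple of a product of univariate Szegő densities, $q\in\{1,2\}$, and $\lambda=0$. Instead of Algorithm 1, we run OAVI with a common $\psi\to0$ satisfying $\log(1/\psi)=o(\log m)$, and take $\epsilon$, $D$, and $\mathcal A^i$ as in Theorem 4.4.*

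*Proof.* We use the following observation twice. Suppose that functions $\hat F_1,\dots,\hat F_k$ converge in $\nu$-measure to finite functions $F_1,\dots,F_k$. Then the set on which some minimizer of $i\mapsto\hat F_i$ fails to minimize $i\mapsto F_i$ has measure tending to zero. Indeed, at each point, the non-minimal values $F_i$ exceed the minimum by a positive gap. By absolute continuity, the probability of this set under the law of $\mathbf x$ also tends to zero.

Fix $\lambda$. The classifier (CL) minimizes $\hat F_i:=(m/|X^i|)^{q/2}S_q^i$, where $S_q^i$ is the score of $\mathcal A^i$. Since $w_i>0$ almost everywhere, convergence in $L^1(w_i\nu)$ implies convergence in $\nu$-measure. By Lemma 5.1 and Theorem 4.3 or 4.4, almost surely,

$$\hat F_i\to F_i^\lambda:=\frac{\kappa_{q,i}}{(f_i+\lambda)^{q/2}}\quad\text{in }\nu\text{-measure},$$

where $\kappa_{q,i}$ is the factor $\kappa_q$ of $w_i$. Let $B_\lambda$ be the set on which some minimizer of $i\mapsto F_i^\lambda$ does not maximize $i\mapsto f_i$. By the observation,

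$$\limsup_{m\to\infty}\operatorname{err}(\hat y)\le\operatorname{err}^*+\mathbb P[\mathbf x\in B_\lambda]\qquad\text{almost surely}.\tag{6.1}$$

In cases 1 and 3, all $\kappa_{q,i}$ equal the same constant, by Lemma 3.8 or because $\kappa_2=1$. Thus, $B_\lambda$ is a null set.

In case 2, the third part of Lemma 3.8 gives, as $\lambda\to\infty$,

$$\lambda\big(\sqrt\lambda\,F_i^\lambda-\kappa_*\big)=\frac{\lambda(\kappa_{1,i}-\kappa_*)}{\sqrt{1+f_i/\lambda}}+\kappa_*\lambda\Big(\frac1{\sqrt{1+f_i/\lambda}}-1\Big)\to-\frac{\kappa_*}2f_i$$

in $\nu$-measure. The left-hand side has the same minimizers as $F_i^\lambda$, so the observation yields $\mathbb P[\mathbf x\in B_\lambda]\to0$.

By Hoeffding's inequality, a union bound, and the Borel–Cantelli lemma, the validated classifier almost surely has risk within $o(1)$ of the best of the $m$ candidates. It therefore satisfies (6.1) for every integer $\lambda\ge1$. Letting $\lambda\to\infty$ completes the proof. ∎

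For Lipschitz densities, the degree may grow polynomially with the sample size.

**Theorem 6.2 (Rate).** *Consider Problem 2.2 with $n\ge2$, and suppose that the classes have Lipschitz Lebesgue densities on $[0,1]^n$. Let $q=2$, $\lambda=1$, $D=\lfloor(m/\log^2m)^{3/(3n+4)}\rfloor$, and $\tau\ge(3/2)^D$. Then (CL) uses $O(m^{2/(3n+4)})$ generators per class and, almost surely,*

$$\operatorname{err}(\hat y)-\operatorname{err}^*=O\Big(\Big(\frac{\log^2m}{m}\Big)^{1/(3n+4)}\Big).$$

*Proof.* The number of generators per class is $N=\lceil D^{2/3}\rceil$. Each $w_i$ is positive and Lipschitz on $\mathbb T^n$. Let $F_i:=1/(f_i+1)$, and let $\hat F_i$ be as in the previous proof. By Lemma 5.1 and Theorem 4.3, $\|\hat F_i-F_i\|_{L^1(\nu)}=O(D^{-1/3})$.

Suppose that (CL) selects class $i$ at a point where $j$ is a Bayes decision. Then $\hat F_i\le\hat F_j$, and so

$$f_j-f_i=(f_i+1)(f_j+1)(F_i-F_j)\le O(1)\cdot\big(|\hat F_i-F_i|+|\hat F_j-F_j|\big).$$

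The integral of the left-hand side with respect to $\nu$ is the excess risk. ∎

## 7 On Dimension One

For $n=1$, OAVI returns one generator per class, so its oscillation cannot be averaged out. We show that the oscillations of two classes cannot be made to cancel either. To remove sampling effects, we run OAVI on the densities $w_i$ themselves, with $\operatorname{mse}(g,X^i)$ replaced by $\int g^2w_i\,d\nu$, $\epsilon=0$, and $\tau=\infty$.

**Theorem 7.1 (Inconsistency).** *Let $n=1$ and $k=2$, and fix $\lambda\ge0$ such that $w_1$ and $w_2$ are positive and Lipschitz on $\mathbb T$. Suppose that $f_1-f_2$ is nonzero almost everywhere and takes both signs. Then there exists $c>0$ with the following property. If $g_1$ and $g_2$ are constructed with sufficiently small, possibly different, vanishing parameters, then every classifier given by the sign of $a_0+a_1|g_1|+a_2|g_2|$ has risk at least $\operatorname{err}^*+c$.*

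*Proof.* Suppose that the risk tends to $\operatorname{err}^*$ along a sequence in which both vanishing parameters tend to zero. We let the positive sign indicate class $1$.

*Reduction to waves.* The generator $g_i$ is the monic polynomial of least norm of some degree $d_i$, and $d_i\to\infty$ by Lemma 3.3. Let $\hat g_i$ be its normalization in $L^2(w_i\nu)$. By Lemmas 3.3, 3.4, and 3.7,

$$\hat g_i-\sqrt{2/w_i}\,\cos(d_i\theta+\gamma_i)\to0\quad\text{in }L^2(\nu).$$

Here, $\gamma_i\in H^1$ is continuous, and its sine coefficients are the nonconstant Fourier coefficients of $\log w_i$.

Constant classifiers are not optimal. We may thus write the classifiers in terms of $1,|\hat g_1|,|\hat g_2|$ with unit coefficient vectors. Along a subsequence, these converge to a vector $(a_0,a_1,a_2)\ne0$. Let $A_i:=a_i\sqrt{2/w_i}$ and

$$\Phi(\theta,\varphi_1,\varphi_2):=a_0+\sum_{i=1}^2A_i(\theta)\,|\cos(\varphi_i+\gamma_i(\theta))|.$$

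Since the excess risk tends to zero, the negative part of $(f_1-f_2)\,\Phi(\theta,d_1\theta,d_2\theta)$ tends to zero in $L^1(\nu)$.

*Passing to the limit.* Suppose first that no nontrivial integer relation $v_0+v_1d_1+v_2d_2=0$ holds infinitely often. Comparing Fourier coefficients shows that the law of $(\theta,d_1\theta,d_2\theta)$ converges to the uniform distribution on $\mathbb T^3$.

Otherwise, pass to a subsequence on which one relation with coprime entries holds. As $d_1,d_2\to\infty$, we have $v_1v_2<0$, and no independent relation holds infinitely often. The law then converges to the uniform distribution on the subgroup $\{v_0\theta+v_1\varphi_1+v_2\varphi_2=0\}$.

In both cases, $(f_1-f_2)\Phi\ge0$ on the support of the limit, by continuity. For some constants $\rho>0$ and $\rho'$, this support contains $(\theta,\varphi,\rho\varphi+\rho'\theta)$ for all real $\theta$ and $\varphi$. Set $\zeta(\theta):=\rho'\theta+\gamma_2(\theta)-\rho\gamma_1(\theta)$. After shifting $\varphi$, we obtain

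$$(f_1-f_2)(\theta)\,\Big(a_0+A_1(\theta)|\cos\varphi|+A_2(\theta)|\cos(\rho\varphi+\zeta(\theta))|\Big)\ge0\tag{7.1}$$

for all real $\theta$ and $\varphi$.

*Contradiction.* The closures of $\{f_1>f_2\}$ and $\{f_1<f_2\}$ cover the circle, so they share a point $\theta_0$. At $\theta_0$, the second factor in (7.1) vanishes for all $\varphi$. If $a_1$ or $a_2$ were zero, all three coefficients would vanish. Both are therefore nonzero, and the kinks of the two absolute values must coincide. This gives $\rho=1$ and $\zeta(\theta_0)\in\pi\mathbb Z$, and then $a_0=0$ and $a_1a_2<0$.

Whenever $\zeta(\theta)\notin\pi\mathbb Z$, the second factor now takes both signs as $\varphi$ varies. By (7.1), $\zeta\in\pi\mathbb Z$ almost everywhere, so the continuous function $\zeta$ is constant. As the $\gamma_i$ are bounded, $\rho'=0$, and $\gamma_1-\gamma_2$ is constant. Hence, $w_1=w_2$. But then $f_1-f_2=(Z_1-Z_2)w_1$ does not change sign, a contradiction. ∎

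## 8 Discussion

OAVI's features do not require an algebraic model of the data. The leading coefficient is fixed in OAVI to prevent spurious vanishing, and we showed that the same normalization forces nearly minimal generators to encode the density. In every dimension $n\ge2$, OAVI constructs enough of these generators for a linear classifier on (FT) to reach the Bayes risk.

The results have three limitations.

- For general densities, we tune $\psi$ separately for each class and pad the data. We do not know to what extent this can be avoided.
- The weights in (CL) are explicit. We do not claim that a support vector machine trained with a hinge loss finds equally good ones.
- The statements are asymptotic and concern exact arithmetic. The vanishing parameter is of order $16^{-D}$, the constants are exponential in $n$, and the rate in Theorem 6.2 is slower than the rate $m^{-1/(n+2)}$ of a histogram rule.

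It remains open whether generators can attain the optimal rate, and whether the effect is already visible at the low degrees used in practice.
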